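# AN EXACT CONSISTENCY CRITERION FOR RECURSIVE DENSITY ESTIMATES OVER THE CLASS OF CONTINUOUS-TIME $G_2$ MARKOV PROCESSES

Claude

*Autonomous unpublished manuscript*

*Abstract.* We study recursive kernel estimates, with a nonincreasing bandwidth and arbitrary nonnegative weights, over the class of stationary Markov processes that have a bounded density and satisfy Rosenblatt's condition $G_2$. A deterministic condition is shown to be necessary and sufficient for the expected largest error after time $t$, at a continuity point, to tend to zero for every process of the class and every bounded kernel. The condition implies almost sure convergence. It is also necessary for almost sure convergence over the class if the weights are monotone, or if a unit of observation time has bounded influence on the estimate. For regular kernels and uniformly continuous densities we give a test for uniform convergence, which is exact when the weights are nondecreasing in time.

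*AMS subject classifications.* Primary 62G07; secondary 60F15, 60J25.

*Key words and phrases.* Recursive density estimation, Markov process, condition $G_2$, strong consistency.

## 1. Introduction.

Rosenblatt (1970) introduced condition $G_2$ to study kernel estimates for Markov sequences. Under this condition, Banon (1976) proved quadratic mean convergence of recursive estimates in continuous time. Nguyen (1979) considered the estimates (1) below, with bandwidth $h$, weight $w=H(h)$ and normalization $g(t)=\int_0^t hw$. He proved almost sure convergence when $g(t)\sim t^\beta$ and either $H$ is bounded and $2/3<\beta<1$, or $H(u)\le du^{-1/2}$ and $3/4<\beta<1$. Banon and Nguyen (1981) pursued the diffusion case.

For independent observations, sharp bandwidth conditions go back to Deheuvels (1974) and Devroye (1979). Recursive estimates for dependent sequences were treated by Masry and Györfi (1987) and by Huang, Chen and Wu (2014). For nonrecursive estimates in continuous time, see Bosq (1998) and Dexheimer, Strauch and Trottner (2020). The closest general tools are the Bernstein inequalities for Markov chains and processes of Lezaud (2001), Jiang, Sun and Fan (2018) and Zhu (2026). An inequality of this type for time-dependent functions gives consistency when $\sup_{s\le t}w(s)=o(g(t)/\log\log g(t))$. It uses only a variance and the largest weight, however, and consistency turns out to depend also on how the weights are arranged in time.

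We replace Nguyen's growth hypotheses by a condition (C) which takes this arrangement into account. For arbitrary weights, (C) holds if and only if $E\sup_{u\ge t}|f_u(x)-f(x)|\to0$ for all $G_2$ processes with bounded density, all bounded kernels and all continuity points $x$. If $\int_{t-1}^t w=O(g(t))$, then (C) is also equivalent to almost sure convergence over this class (Theorem 1). For monotone $H$ that restriction is not needed, and (C) becomes an integral test (Corollary). When $H$ is not monotone and the restriction fails, we do not decide whether almost sure convergence alone implies (C).

In particular, Nguyen's first case needs no growth condition beyond $g(t)\to\infty$, and the sharp threshold in his second case is $(t\log\log t)^{1/2}$. Theorem 2 treats uniform convergence for regular kernels and uniformly continuous densities.

Several ideas are borrowed. Dyadic blocks, and a series of exponents defined implicitly on each block, come from the work of Prokhorov (1950) and Nagaev (1972) on independent summands. Our test processes are continuous-time versions of the extremal chains of León and Perron (2004). One step of Proposition 4 is a first-passage argument in the manner of Hoffmann-Jørgensen (1974). Auxiliary lemmas are in the appendix.

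## 2. Convergence of expectations.

Let $\{X_t\}$, $t\ge0$, be a real, measurable, stationary process with marginal density $f$. The estimates are

$$
f_t(x)=\frac1{g(t)}\int_0^t w(s)K\Big(\frac{X_s-x}{h(s)}\Big)ds,\qquad w(s)=H(h(s)),\qquad g(t)=\int_0^t h(s)w(s)\,ds. \tag{1}
$$

The following assumptions hold throughout.

(a) $h:[0,\infty)\to(0,\infty)$ is nonincreasing and tends to $0$.

(b) $H\ge0$ is a Borel function, $g$ is finite, and $g(t)\to\infty$.

(c) $K$ is a bounded probability density.

By (a) and (b), $w$ is locally integrable. The bias was dealt with by Nguyen (1979, Propositions 1 and 2), and we recall the argument.

**PROPOSITION 1.** *If $f$ is bounded and continuous at $x$, then $Ef_t(x)\to f(x)$. If $f$ is bounded and uniformly continuous, the convergence is uniform in $x$.*

PROOF. The bias is the average over $[0,t]$, with respect to $dg(s)/g(t)$, of $\int K(y)[f(x+h(s)y)-f(x)]\,dy$. This integral is bounded and tends to $0$ by dominated convergence, uniformly in $x$ in the second case. Since $g(t)\to\infty$, so does its average. ∎

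## 3. Almost sure convergence of estimates.

*Hypothesis on the process.* From now on $X$ is a Markov process with transition operators $P_t$. Let $|P_t|_2$ be the norm of $P_t$ on the centred functions of $L^2(f(y)dy)$. Condition $G_2$ says that $|P_s|_2<1$ for some $s$. We call $(X,K,x)$ *admissible* if $X$ satisfies $G_2$, $f$ is bounded and continuous at $x$, and $K$ satisfies (c).

Under $G_2$, fix $\ell>0$ with $|P_\ell|_2\le\rho:=1/16$. For a parity $i\in\{0,1\}$, which will be fixed in each argument, put
$$J_n=[(2n+i)\ell,(2n+i+1)\ell),\qquad n\ge0.$$

*The criterion.* For $k\ge0$ let
$$t_k=\max\{t:g(t)=2^k\},\qquad I_k=[t_k,t_{k+1}),\qquad w_k=2^{-k}w1_{I_k},\qquad W_k(s,u)=\int_{s-u}^s w_k .$$
Thus $\int hw_k=1$. For $L\ge0$ and $\varepsilon>0$ define
$$
R_k(s;L,\varepsilon)=\sup_{u\ge0}\big\{L\min(1,W_k(s,u)/\varepsilon)-\varepsilon u\big\}\ \ge 0,
$$
$$
\Phi_k(L,\varepsilon)=\int w_k(s)\min\big\{1,\ h(s)\big(e^{R_k(s;L,\varepsilon)}-1\big)\big\}\,ds .
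$$
The quantity $R_k$ compares the weight collected during a stay of length $u$ near $x$ with the exponential cost of such a stay. Our condition is

> **(C)** For every $\varepsilon>0$ there are numbers $L_k\ge0$ such that $\sum_k e^{-L_k}<\infty$ and $\Phi_k(L_k,\varepsilon)\le\varepsilon$ for all large $k$.

Since $\Phi_k$ is nondecreasing in $L$, this says that $\sum_k e^{-L_k(\varepsilon)}<\infty$, where $L_k(\varepsilon)=\sup\{L:\Phi_k(L,\varepsilon)\le\varepsilon\}$. Since $\Phi_k$ is nonincreasing in $\varepsilon$, only small $\varepsilon$ matter.

**PROPOSITION 2.** *Assume $G_2$ and (C). Let $\phi_s(y)\in[0,1]$ be Borel in $(s,y)$, with $E\phi_s(X_s)\le c\,h(s)$ for a constant $c\geq 1$. For Borel sets $A$ put $S_k(A)=\int_Aw_k(s)\phi_s(X_s)\,ds$. Then, for every $\delta>0$,*
$$\sum_k\ \sup_A E\big(|S_k(A)-ES_k(A)|-\delta\big)_+<\infty .$$

PROOF. Splitting $A$ in two, we may suppose $A\subset\bigcup_nJ_n$ for one parity. Fix $\varepsilon\le1/64$ with $\varepsilon\ell\le1/4$, and take $L_k$ from (C). Each term of the series is at most $2c$. So we need only consider $k$ so large that $L=L_k\ge2$, $\Phi_k(L,\varepsilon)\le\varepsilon$ and $h(t_k)\le1$. Write $\theta=L/\varepsilon$ and $R(s)=R_k(s;L,\varepsilon)$, so that
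$$R(s)\ge\theta\min(W_k(s,u),\varepsilon)-\varepsilon u,\qquad u\ge0. \tag{2}$$

*Step 1: a set of small weight.* Let $B=\{s\in I_k:h(s)(e^{R(s)}-1)>1\}$. Then $\int_Bw_k\le\varepsilon$, so $0\le S_k(A\cap B)\le\varepsilon$. Since $e^R\le2(e^R-1)$ for $R\ge1$, we also have
$$\int_{B^c\cap\{R\ge1\}}w_k\,h\,e^{R}\le2\varepsilon. \tag{3}$$

*Step 2: times near a change of scale of $h$.* Let $B'=\{s\in I_k\setminus B:W_k(s,\ell)\ge\varepsilon\}$. On $B'$ we have $R\ge L-1/4$, so (3) gives $\int_{B'}hw_k\le e^{-L}$.

If $J$ is an interval of length at most $\ell$, every $s\in (J\cap I_k)\setminus(B\cup B')$ satisfies $\int_{\inf J}^sw_k<\varepsilon$. Hence
$$\int_{J\setminus(B\cup B')}w_k\le\varepsilon .$$
It follows that $I_k$ is longer than $\ell$, since otherwise $1=\int hw_k\le2\varepsilon+e^{-L}<1$. So each $J_n$ meets at most two of the blocks under consideration.

Define integers $j(n)$ by $\rho^{j(n)+1}<c\,h(\min J_n)\le\rho^{j(n)}$, and put $p_n=\rho^{j(n)}$. The sequence $j(n)$ is nondecreasing and tends to infinity. Call $n$ *regular* if
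$$1\le j(n)\le n\qquad\text{and}\qquad j(n-j(n))=j(n)=j(n+1).$$
For $s\in J_n$ we have
$$c\,h(s)\le p_n,\qquad\text{and}\qquad p_n\le16c\,h(s)\quad\text{if $n$ is regular}. \tag{4}$$
For each $j\ge1$, at most $j+1$ irregular indices have $j(n)=j$. Therefore $\sum_{n\text{ irregular}}p_n<\infty$. If $D$ is the union of the irregular $J_n$, then
$$e_k:=ES_k(D\setminus B)\le ce^{-L_k}+\varepsilon\sum_{n\text{ irregular},\ J_n\cap I_k\ne\emptyset}p_n ,$$
and so $\sum_k e_k<\infty$.

*Step 3: light intervals.* For regular $n$ put
$$A_n=(A\cap J_n\cap I_k)\setminus B,\qquad a_n=\int_{A_n}w_k,\qquad Y_n=S_k(A_n).$$
Then $0\le Y_n\le a_n$ and $EY_n\le a_np_n$. Call a regular index *light* if $a_n\le4/\theta$, and *heavy* otherwise. Let $S'$ and $S''$ be the sums of the $Y_n$ over the light and the heavy indices.

We have $ES'\le c$. Lemma 2, with $b=4/\theta$ and $\tau=\pm\theta\sqrt\varepsilon$, gives $Ee^{\tau(S'-ES')}\le e^{8cL}$. Using $y_+\le e^{|\tau|y}/|\tau|$ and $|\tau|\geq 2$, we obtain
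$$E\big(|S'-ES'|-(8c+1)\sqrt\varepsilon\big)_+\le e^{-L}. \tag{5}$$

*Step 4: chains of heavy intervals.* Given $X$, form a random set $V$ by selecting the heavy indices independently, $n$ with probability $Y_n/a_n$. Write $a(F)=\sum_{n\in F}a_n$, so that $E(a(V)\mid X)=S''$. For a set $F=\{n_1<\dots<n_r\}$ of heavy indices, Lemma 1 applied to the variables $Y_n/a_n$ gives
$$P(F\subset V)\le\sqrt{p_{n_1}p_{n_r}}\ \prod_{m<r}\Big(\sqrt{p_{n_m}p_{n_{m+1}}}+\rho^{\,n_{m+1}-n_m}\Big).$$

Say that heavy indices $n<n'$ are *linked* if $n'-n\le j(n')$. If they are linked, the regularity of $n'$ gives $p_n=p_{n'}\le\rho^{n'-n}$. If they are not, then $\rho^{n'-n}\le p_{n'}\le\sqrt{p_np_{n'}}$.

A *chain* is a nonempty set of heavy indices whose successive elements are linked. Cutting $F$ between successive elements that are not linked divides it into chains, its *components*. Bounding each factor of the product by twice its larger term, we get
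$$P(F\subset V)\le\prod_{\Gamma\text{ component of }F}\nu(\Gamma),\qquad \nu(\Gamma):=2^{|\Gamma|}\,p_{\max\Gamma}\,\rho^{\max\Gamma-\min\Gamma}. \tag{6}$$

We claim that, with $c_1=300c$,
$$\sum_{\Gamma\text{ chain}}a_{\max\Gamma}\ \nu(\Gamma)\exp\{\theta\min(a(\Gamma)/2,\varepsilon)\}\le c_1\varepsilon. \tag{7}$$
Fix a heavy $n$ and $d\ge0$. There are at most $2^d$ chains with maximum $n$ and minimum $n-d$, and their values of $\nu$ add up to at most $2p_n4^{-d}$. Let
$$A_n^+=\Big\{s\in A_n:\int_{A_n\cap[0,s]}w_k\ge a_n/2\Big\},$$
so that $\int_{A_n^+}w_k=a_n/2$. For such a chain and $s\in A_n^+$ we have $W_k(s,(2d+1)\ell)\ge a(\Gamma)/2$. By (2),
$$\theta\min(a(\Gamma)/2,\varepsilon)\le R(s)+(2d+1)/4 .$$
The case $\Gamma=\{n\}$ shows that $R\ge1$ on $A_n^+$. By (4) and (3), the left side of (7) is at most
$$64c\sum_{d\ge0}4^{-d}e^{(2d+1)/4}\sum_{n\text{ heavy}}\int_{A_n^+}w_khe^R\le\frac{128\,e^{1/4}}{1-e^{1/2}/4}\,c\,\varepsilon\le c_1\varepsilon .$$
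This proves (7).

*Step 5: the heavy sum.* The one-point chains in (7) give $ES''\le c_1\varepsilon$. Write $a(V)=Z_0+Z_1$, where $Z_1$ is the total weight of the components of $V$ of weight greater than $4\varepsilon$.

In such a component, consider the initial segments that carry at least half of its weight. They are chains of weight greater than $2\varepsilon$, and their last elements together carry at least half of the weight. So, by (6) and (7),
$$EZ_1\le2\sum_{a(\Gamma)>2\varepsilon}a_{\max\Gamma}\,\nu(\Gamma)\le2c_1\varepsilon e^{-L}.$$

Deleting some components of a set does not merge the remaining ones. Hence $Z_0=a(F)$ for a set $F\subset V$ all of whose components have weight at most $4\varepsilon$. Summing over all such $F$ and using (6),
$$Ee^{\theta Z_0/4}\le\prod_{a(\Gamma)\le4\varepsilon}\big(1+\nu(\Gamma)e^{\theta a(\Gamma)/4}\big)\le e^{c_1\varepsilon\theta/4}.$$
The last inequality follows from (7), because these chains satisfy $a_{\max\Gamma}>4/\theta$ and $a(\Gamma)/4\le\min(a(\Gamma)/2,\varepsilon)$. Thus $E(Z_0-(c_1+4)\varepsilon)_+\le(4/\theta)e^{-L}\le e^{-L}$.

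Jensen's inequality and the bound $|S''-ES''|\le\max(S'',ES'')$ now give
$$E\big(|S''-ES''|-(c_1+4)\varepsilon\big)_+\le(1+2c_1\varepsilon)e^{-L}. \tag{8}$$

Finally choose $\varepsilon$ so small that $(c_1+5)\varepsilon+(8c+1)\sqrt\varepsilon\le\delta$. By Steps 1 and 2, (5) and (8), the $k$th term of the series is at most $2e_k+(2+2c_1\varepsilon)e^{-L_k}$. ∎

**PROPOSITION 3.** *If (C) holds and $(X,K,x)$ is admissible, then*
$$E\sup_{u\ge t}|f_u(x)-f(x)|\to0,\qquad t\to\infty. \tag{9}$$
*In particular, $f_t(x)\to f(x)$ almost surely.*

PROOF. Apply Proposition 2 with $\phi_s(y)=K((y-x)/h(s))/\|K\|_\infty$, where $\|K\|_\infty=\sup K$. Let
$$\Delta_k=\sup_t|S_k([0,t])-ES_k([0,t])|.$$
Given an integer $M$, let $A_{k,j}$ be an initial segment of $I_k$ with $\int_{A_{k,j}}hw_k=j/M$. By monotonicity in $t$,
$$\Delta_k\le c/M+\max_{1\le j\le M}|S_k(A_{k,j})-ES_k(A_{k,j})|. \tag{10}$$
Hence $\sum_kE(\Delta_k-\delta)_+<\infty$ for every $\delta>0$, and so $E\sup_{k\ge m}\Delta_k\to0$ as $m\to\infty$. For $t\ge t_m$, summation over the blocks gives
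$$|f_t(x)-Ef_t(x)|\le\|K\|_\infty\Big(\frac1{g(t)}\int_0^{t_m}w+2\sup_{k\ge m}\Delta_k\Big). \tag{11}$$
Together with Proposition 1, this proves (9). ∎

*Test processes.* Let $f_0(y)=\min\{1,(3/2-2|y|)_+\}$, a density equal to $1$ on $[-1/4,1/4]$. Let $K_0=1_{[-1/2,1/2]}$. For $\lambda>0$, let $X^\lambda$ be the process on the whole time axis which takes a new independent value of density $f_0$ at each point of a Poisson process of rate $\lambda$, and is constant in between. It is a stationary Markov process with $|P_t|_2=e^{-\lambda t}$. So $(X^\lambda,K_0,0)$ is admissible.

For this triple, consider $k$ so large that $h(t_k)\le1/4$. For $s\in I_k$ let $\chi_s=1\{|X^\lambda_s|\le h(s)/2\}$, so that $E\chi_s=h(s)$. Put
$$\Omega_k=\sup_{t<t'}\Big|\int_t^{t'}w_k(\chi-h)\Big| .$$
Since $h$ is nonincreasing,
$$P(\chi\equiv0\text{ on }I_k)=(1-h(t_k))\exp\Big(-\lambda\int_{I_k}h\Big), \tag{12}$$
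and $\Omega_k\ge1$ on this event.

Suppose that $f_t(0)\to1$ almost surely. The integrals defining $\Omega_k$ are increments of $2^{-k}g(t)(f_t(0)-1)$ within $[t_k,t_{k+1}]$, so $\Omega_k\to0$ almost surely. By (12), $\int_{I_k}h\to\infty$. In particular $I_k$ has length at least $1$ for large $k$, and Lemma 3 is available.

**PROPOSITION 4.** *Suppose that $f_t(0)\to1$ almost surely for each triple $(X^\lambda,K_0,0)$, $\lambda>0$. Suppose also either that (9) holds for these triples, or that*
$$\int_{t-1}^tw(s)\,ds=O(g(t)),\qquad t\to\infty. \tag{13}$$
*Then (C) holds.*

PROOF. Fix $\varepsilon>0$, and take $\lambda=\varepsilon$ and $\eta=\varepsilon/20$. Let $\sigma(s)$ be the time elapsed at $s$ since the last jump. For $s\in I_k$ put
$$\psi_s=\chi_s1\{W_k(s,\sigma(s))\le\eta\},\qquad b(s)=E(\chi_s-\psi_s)=h(s)P\{W_k(s,\sigma(s))>\eta\}.$$
The integral of $w_k\psi$ between two successive jumps is at most $\eta$. Let
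$$N_k=\int w_k(\chi-\psi),\qquad \beta_k=EN_k=\int w_kb,\qquad\alpha_k=P(\Omega_k>\eta/2).$$

*Step 1: $\sum\alpha_k<\infty$ and $\sum\beta_k<\infty$.* The first assertion is Lemma 3 applied to indicators.

If $N_k>0$, then $\chi=1$ throughout a subinterval of $I_k$ of $w_k$-weight greater than $\eta$, and so $\Omega_k>\eta/2$. Thus $P(N_k>0)\le\alpha_k$, and almost surely $N_k=0$ for large $k$. Also $N_k\le2f_{t_{k+1}}(0)$. Under (9), Lemma 3 therefore gives $\sum\beta_k<\infty$.

Under (13) there is a constant $c_2$ with $\int_s^{s+1}w_k\le c_2$ for all $s$ and all large $k$. Let $T=\inf\{t:\int_{t_k}^tw_k(\chi-\psi)>0\}$, which is finite exactly when $N_k>0$. Given the past at $T$, the probability that $\chi_s=1$ at a time $s>T$ is at most $e^{-\lambda(s-T)}+h(s)$. Hence
$$\beta_k\le\alpha_k\big(1+c_2/(1-e^{-\lambda})\big),$$
and again $\sum\beta_k<\infty$.

For large $k$ define $L=L_k>0$ and $\theta$ by
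$$e^{-L}=2\alpha_k+\beta_k/\eta+k^{-2},\qquad\theta=2L/\varepsilon .$$
Then $\sum e^{-L_k}<\infty$. It remains to show that $\Phi_k(L,\varepsilon)\le\varepsilon$ for large $k$. Put $Y(t)=\int_{-\infty}^tw_k\psi$ and $Z(t)=Ee^{\theta Y(t)}$.

*Step 2: an upper bound for $Z$.* Let $U(t)=Y(t)-\int_{-\infty}^tw_kh$ and $T_0=t_k$. Given $T_n$, let $T_n'$ be the first later time at which $U=U(T_n)+\eta$, and let $T_{n+1}$ be the first jump after $T_n'$. On $[T_n,T_{n+1}]$ we have $U\le U(T_n)+2\eta$.

At a jump the process starts afresh from its stationary law, and $\psi\le\chi$. So, given $T_n<\infty$ and the strict past, the probability that $T_n'<\infty$ is at most $\alpha_k$ for $n\ge1$. Also $P(T_0'<\infty)\le\alpha_k$. Therefore $P(\sup U>2n\eta)\le\alpha_k^n$. As $U(t_{k+1})=Y(t_{k+1})-1$ and $e^{2\eta\theta}\alpha_k=e^{L/5}\alpha_k\le1/2$,
$$e^{-\theta}Z(t_{k+1})\le\sum_{n\ge0}e^{2(n+1)\eta\theta}\alpha_k^n\le2e^{2\eta\theta}. \tag{14}$$

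*Step 3: a renewal identity.* For $s\in I_k$ let $p(s)=E(\psi_se^{\theta Y(s)})/Z(s)$. Then $0\le p\le1$ and
$$\log Z(t)=\theta\int_{-\infty}^tw_kp.$$
Given $\sigma(s)=v$, the path before $s-v$ has its unconditional law and is independent of $X_s^\lambda$. If moreover $\psi_s=1$, then $\psi=1$ on $[s-v,s]\cap I_k$, so $Y(s)=Y(s-v)+W_k(s,v)$. Consequently
$$p(s)=h(s)\int_0^\infty\lambda e^{-\lambda v}\,1\{W_k(s,v)\le\eta\}\exp\Big\{\theta\int_{s-v}^sw_k(1-p)\Big\}dv .$$
The function $q=p-h+b$ therefore satisfies
$$q(s)=h(s)\int_0^\infty\lambda e^{-\lambda v}\,1\{W_k(s,v)\le\eta\}\Big[\exp\Big\{\theta\int_{s-v}^sw_k(1-p)\Big\}-1\Big]dv\ \ge0. \tag{15}$$
By (14),
$$\int w_kq\le2\eta+\theta^{-1}\log2+\beta_k=2\eta+o(1). \tag{16}$$

*Step 4: conclusion.* Let $G$ be the set of $s\in I_k$ such that $\int_{s-v}^sw_k(q-1/4)>0$ for some $v>0$. Lemma 4, applied to $w_k(q-1/4)$, gives $\int_Gw_k\le4\int w_kq$.

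Let $s\in I_k\setminus G$. Since $p\le q+1/4$, we have $\int_{s-v}^sw_k(1-p)\ge W_k(s,v)/2$ for all $v$. For $u\ge0$ write $e^{-\lambda u}=\int_u^\infty\lambda e^{-\lambda v}dv$, and split this integral according to whether $W_k(s,v)\le\eta$. As $\theta/2=L/\varepsilon$, (15) gives
$$h(s)e^{-\lambda u}\big(e^{L\min(1,W_k(s,u)/\varepsilon)}-1\big)\le q(s)+e^Lb(s).$$
Now $e^{y-\lambda u}-1\le e^{-\lambda u}(e^y-1)$ and $\lambda=\varepsilon$. Taking the supremum over $u$, we get $h(e^{R_k}-1)\le q+e^Lb$ on $I_k\setminus G$. By (16),
$$\Phi_k(L,\varepsilon)\le\int_Gw_k+\int w_kq+e^L\beta_k\le11\eta+o(1),$$
which is less than $\varepsilon$ for large $k$. ∎

Propositions 3 and 4 give the main result.

**THEOREM 1.** *Let $h$ and $H$ satisfy (a) and (b). Consider the following statements.*

(i) *Condition (C) holds.*

(ii) *$E\sup_{u\ge t}|f_u(x)-f(x)|\to0$ for every admissible $(X,K,x)$.*

(iii) *$f_t(x)\to f(x)$ almost surely for every admissible $(X,K,x)$.*

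*Then (i) and (ii) are equivalent, and they imply (iii). If (13) holds, all three are equivalent. In both converses it suffices to test the triples $(X^\lambda,K_0,0)$, $\lambda>0$.*

**COROLLARY.** *For arbitrary $H$, condition (C) follows from*
$$\int_{t_0}^\infty\exp\Big\{-\varepsilon\frac{g(t)}{w(t)}\Big\}\frac{dg(t)}{g(t)}<\infty\qquad\text{for every }\varepsilon>0. \tag{17}$$
*If $H$ is monotone, then (17) is equivalent to each of (i), (ii) and (iii), without assumption (13).*

PROOF. Let $d\mu_k=hw_k\,ds$ and $w_k^*(s)=\sup_{u>0}W_k(s,u)/u$. Fix $y>0$ and apply Lemma 4 to $w_k-2y$. On each component $(a,a')$ of $\{s\in I_k:w_k^*(s)>2y\}$ we have $\int_a^sw_k\ge2y(s-a)$, and hence
$$\int_a^sw_k\le2\int_a^sw_k1\{w_k>y\},\qquad a\le s\le a'.$$
As $h$ is nonincreasing, the inequality persists with the factor $h$ inside both integrals. So $\mu_k(w_k^*>2y)\le2\mu_k(w_k>y)$ for every $y>0$.

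If $v=\min(1,W_k(s,u)/\varepsilon)$, then $uw_k^*(s)\ge\varepsilon v$. Hence $R_k\le(L-\varepsilon^2/w_k^*)_+$, and
$$\Phi_k(L,\varepsilon)\le e^L\int e^{-\varepsilon^2/w_k^*}d\mu_k\le2e^L\int e^{-\varepsilon^2/(2w_k)}d\mu_k\le e^L\gamma_k,$$
where $\gamma_k=4\int_{I_k}\exp\{-\varepsilon^2g/(4w)\}\,dg/g$. Under (17) the $\gamma_k$ are summable, and (C) holds with $e^{-L_k}=\gamma_k/\varepsilon+k^{-2}$ for large $k$.

If $H$ is nondecreasing, then $w$ is bounded and (17) always holds. Let $H$ be nonincreasing, so that $w$ is nondecreasing, and assume (iii). We have $\int_{I_k}h\le2^k/w(t_k)$. Lemma 3, applied to the events in (12), gives
$$\sum_k\exp\{-\lambda2^k/w(t_k)\}<\infty\qquad\text{for every }\lambda>0 .$$
Since $g/w\ge2^{k-1}/w(t_k)$ on $I_{k-1}$, this implies (17). ∎

**EXAMPLES.**

(α) *$H$ bounded.* Then (17) holds, so the estimates converge whenever $g(t)\to\infty$.

(β) *$H(u)\le du^{-1/2}$.* We have $2^{k+1}=\int_{I_{k+1}}hw\le d\,h(t_{k+1})^{1/2}t_{k+2}$. Hence, for $t\in I_k$,
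$$\frac{g(t)}{\sup_{s\le t}w(s)}\ge\frac{2^{2k+1}}{d^2t_{k+2}}=\frac{g(t_{k+2})^2}{8d^2\,t_{k+2}}. \tag{18}$$
Suppose that $g(t)/(t\log\log t)^{1/2}\to\infty$. Treating the cases $t_{k+2}\ge2^k$ and $t_{k+2}<2^k$ separately, we see that the right side of (18) divided by $\log k$ tends to infinity. So (17) holds.

This threshold is sharp. Take $H(u)=u^{-1/2}$ and $h(t)=t^{-1}\log\log t$ for large $t$. Then $g(t)\sim2(t\log\log t)^{1/2}$ and $g/w\sim2\log\log t$. Thus (17) fails, and so does (iii).

(γ) *$H(u)=1/u$.* For the estimates of Yamato (1971), (iii) holds if and only if $\int_1^\infty e^{-\varepsilon th(t)}\,dt/t<\infty$ for every $\varepsilon>0$.

(δ) *The arrangement of the weights matters.* For $k\ge3$ let $I_k$ have length $3k^2$. Let $h$ be continuous and strictly decreasing, with $h(t_k)=k^{-1/2}$; any Borel weight is then of the form $H(h)$. Put $n_k=\lceil\log k\rceil$. In the last third of $I_k$, let $w_k=1/n_k$ on $n_k$ unit intervals and $w_k=0$ elsewhere. On the first two thirds let $w_k$ be the constant for which $\int hw_k=1$; it is at most $1/k$. Wherever the unit intervals are placed, (13) holds and (17) fails.

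Suppose first that their starting points are $k$ apart, and take $L_k=2\log k$. Then $W_k(s,u)\le1/n_k+2u/k$. For large $k$, we have $R_k=0$ on the first two thirds of $I_k$ and $R_k\le2/\varepsilon$ on the last third. So $\Phi_k\le k^{-1/2}e^{2/\varepsilon}\to0$, and (iii) holds.

Suppose instead that the unit intervals are adjacent, and take $\varepsilon=1/4$. Then $R_k\ge L-n_k/8$ on a set of $w_k$-weight $1/2$. So $\Phi_k(L_k,\varepsilon)\le\varepsilon$ forces $e^{L_k}=O(k^{5/8})$. Thus (C) fails, and by Theorem 1 so does (iii).

*Uniform convergence.* Let $K_\delta^+(y)$ and $K_\delta^-(y)$ be the supremum and the infimum of $K$ over $(y-\delta,y+\delta)$. Call $K$ *regular* if $\int(K_\delta^+-K_\delta^-)\to0$ as $\delta\to0$. Kernels of bounded variation are regular, as are Riemann integrable kernels of compact support. For $t\ge t_0$ put
$$r(t)=g(t)\big/\sup_{s\le t}w(s).$$

**THEOREM 2.** *Let $X$ satisfy $G_2$, let $f$ be bounded and uniformly continuous, and let $K$ be regular. If*
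$$\int_{t_0}^\infty e^{-\varepsilon r(t)}dt<\infty\qquad\text{for every }\varepsilon>0, \tag{19}$$
*then $\sup_x|f_t(x)-f(x)|\to0$ almost surely. Conversely, if $H$ is nonincreasing and (19) fails, then for the process $X^1$ and the kernel $K_0$ we have $\limsup_t\sup_x|f_t(x)-f_0(x)|>0$ almost surely.*

PROOF. In both parts $w$ is locally bounded, and the definition of $g$ gives
$$r(t+u)\le r(t)+uh(t). \tag{20}$$

Assume (19). By (20), $e^{-\varepsilon r(t)}/h(t)\le\varepsilon\int_t^\infty e^{-\varepsilon r}\to0$. In particular $r(t)\to\infty$. Since $dg/g\le(h/r)\,dt$, the length of $I_k$ tends to infinity. Also $r\le2r(t_k)$ on $I_k$, so $\sum_ke^{-\varepsilon r(t_k)}<\infty$ for every $\varepsilon$. With $r_k=r(t_{k+1})$ and $h_k=h(t_{k+1})$, these facts give
$$\sum_kh_k^{-1}e^{-\varepsilon r_k}<\infty\qquad\text{for every }\varepsilon>0. \tag{21}$$

Fix $\delta$ so small that $K_{2\delta}^+$ is integrable, and let $x_j=j\delta h_k$, $j\in\mathbb Z$. Let $Q$ be one of the functions $K_\delta^\pm/\|K\|_\infty$. Let $A\subset\bigcup_n J_n$ for one parity, and put
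$$S_j=\int_Aw_k(s)\,Q\Big(\frac{X_s-x_j}{h(s)}\Big)ds,\qquad m_j=ES_j .$$
Then $m_j\le c$ for a constant $c\ge1$. For $s\in I_k$ the points $(X_s-x_j)/h(s)$ have spacing $\delta h_k/h(s)\le\delta$. Comparison with the integral of $K_{2\delta}^+$ gives $\sum_jm_j\le c_3/h_k$, with $c_3$ independent of $k$ and $A$.

Since $w_k\le2/r_k$, Lemma 2 applies with $b=2\ell/r_k$. For $0<y\le1$ take $\tau=y/(4cb)$. By Lemma 2 and convexity,
$$E\cosh(\tau(S_j-m_j))-1\le e^{2\tau^2bm_j}-1\le(m_j/c)\,e^{2\tau^2bc}.$$
For large $k$ we have $\cosh(\tau y)-1\ge e^{\tau y}/4$. Markov's inequality then gives
$$P\Big(\sup_j|S_j-m_j|>y\Big)\le4c_3h_k^{-1}\exp\{-y^2r_k/(16c\ell)\},$$
which is summable by (21).

Apply the Borel–Cantelli lemma to both choices of $Q$ and to both parity parts of the $M$ sets in (10). If $x_j$ is the grid point nearest to $x$, then for $s\in I_k$ the value $K((X_s-x)/h(s))$ lies between the two values $K_\delta^\pm((X_s-x_j)/h(s))$. Writing $\Delta_k(x)$ for the quantity in (10), we obtain almost surely
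$$\limsup_k\sup_x\Delta_k(x)\le\frac cM+2y+\frac{\|f\|_\infty}{\|K\|_\infty}\int(K_\delta^+-K_\delta^-).$$
Let $M\to\infty$, $y\to0$ and then $\delta\to0$ along sequences. Uniform convergence follows from (11) and Proposition 1.

For the converse, $w$ is nondecreasing and $r=g/w$. Let the integral in (19) diverge for some $\varepsilon$. For large integers $n$ put $u_n=\lceil\varepsilon r(n)\rceil$. Let $E_n$ be the event that $X^1$ jumps in $(n-1,n]$ but not in $(n,n+u_n]$. Then $P(E_n)=(1-e^{-1})e^{-u_n}$, and $\sum P(E_n)=\infty$ by (20).

Any two of these events are disjoint or independent. So the variance of a finite sum of their indicators is at most its mean, and by Chebyshev's inequality infinitely many of them occur almost surely.

On $E_n$ take $x=X_n^1$, $t=n+u_n$ and $a=\int_n^tw\ge\varepsilon g(n)$. If $h(n)\le1/2$, then
$$g(t)(f_t(x)-f_0(x))-g(n)(f_n(x)-f_0(x))\ge a/2,$$
while $g(t)+g(n)\le(2/\varepsilon+1/2)a$. So the error at time $n$ or at time $t$ is at least $\varepsilon/(4+\varepsilon)$. ∎

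**REMARK.** Condition (19) holds if $H$ is bounded and $g(t)/\log t\to\infty$. By (18), it also holds if $H(u)\le du^{-1/2}$ and $g(t)/(t\log t)^{1/2}\to\infty$. For regular kernels, Theorem 2 thus covers both cases of the corollary in Nguyen (1979).

That corollary is stated for all bounded kernels. If it is read as convergence of the supremum over $x$, some further condition is needed. Let $K$ be the indicator of a compact nowhere dense set of measure one. Take $X=X^1$, $H=1$ and $h(s)=\frac34(1+\lfloor s\rfloor)^{-1/4}$, so that $g(t)\sim t^{3/4}$. The pair $(X_s,h(s))$ takes finitely many values on $[0,t]$, so $f_t$ vanishes outside a nowhere dense set. Hence $\sup_x|f_t(x)-f_0(x)|\ge1$ for every $t>0$.

## APPENDIX

In Lemmas 1 and 2 the process satisfies $G_2$, and $\ell$, $\rho$, $J_n$ are as in Section 3. Let $\mathcal F_n$ be the completed $\sigma$-field generated by $X_s$, $s\in J_n$. The integrals over subsets of $J_n$ used above are $\mathcal F_n$-measurable, because by Fubini's theorem they are orthogonal to $L^2(\mathcal F_n)^\perp$.

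**LEMMA 1.** *Let $\xi_n$ be $\mathcal F_n$-measurable, with $|\xi_n|\le1$. Put $\kappa(\{n\})=|E\xi_n|$ and, for $|\Gamma|\ge2$,*
$$\kappa(\Gamma)=\|\xi_{\min\Gamma}\|_2\,\|\xi_{\max\Gamma}\|_2\ \rho^{\max\Gamma-\min\Gamma}.$$
*Then, for every finite set $F$,*
$$\Big|E\prod_{n\in F}\xi_n\Big|\le\sum\prod_\Gamma\kappa(\Gamma),$$
*where the sum is over the partitions of $F$ into runs $\Gamma$ of successive elements.*

PROOF. Let $F=\{n_1<\dots<n_r\}$ and $J_{n_m}=[u_m,v_m)$. Let $E_t$ denote conditional expectation given $X_t$, and put $G_m=E_{v_m}E_{u_{m+1}}$. By the Markov property,
$$E\prod_{n\in F}\xi_n=E\big[\xi_{n_1}G_1\xi_{n_2}G_2\cdots G_{r-1}\xi_{n_r}\big],$$
where each operator acts on everything to its right.

Write $G_m=E+D_m$. Since $u_{m+1}-v_m\ge(n_{m+1}-n_m)\ell$, the norm of $D_m$ on $L^2(P)$ is at most $\rho^{n_{m+1}-n_m}$. On expanding, each factor $E$ cuts the expression into a product. Each resulting run $\Gamma$ contributes at most $\kappa(\Gamma)$ in absolute value, by the Cauchy–Schwarz inequality and $|\xi_n|\le1$. ∎

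The next lemma is a Bernstein bound of known type; compare Jiang, Sun and Fan (2018). We prove it in the form needed, for functions of path segments.

**LEMMA 2.** *Let $S=\sum Y_n$ be a finite sum, where $Y_n\in[0,b]$ is $\mathcal F_n$-measurable. For $|\tau|\le1/(2b)$,*
$$Ee^{\tau(S-ES)}\le\exp(2\tau^2b\,ES).$$

PROOF. Put $\xi_n=e^{\tau(Y_n-EY_n)}-1$. For $|z|\le1/2$ we have $|e^z-1|\le2|z|$ and $0\le e^z-1-z\le z^2$. So
$$|\xi_n|\le1,\qquad 0\le E\xi_n\le\tau^2b\,EY_n,\qquad\|\xi_n\|_2^2\le4\tau^2b\,EY_n.$$
By Lemma 1, $E\prod_n(1+\xi_n)\le\prod_\Gamma(1+\kappa(\Gamma))$, where $\Gamma$ ranges over all nonempty sets of indices. At most $2^{d-1}$ sets have minimum $n$ and maximum $n+d$. Hence
$$\sum_\Gamma\kappa(\Gamma)\le\sum_nE\xi_n+\sum_{d\ge1}2^{d-1}16^{-d}\sum_n\|\xi_n\|_2^2\le2\tau^2b\,ES.\qquad∎$$

**LEMMA 3.** *Suppose that $I_k$ has length at least $1$ for large $k$. Let $N_k\ge0$ be an integrable function of the path of $X^\lambda$ on $I_k$. If almost surely $N_k=0$ for large $k$, and $E\sup_{k\ge m}N_k<\infty$ for some $m$, then $\sum EN_k<\infty$.*

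PROOF. Increase $m$ so that the blocks from $I_m$ on have length at least $1$, and $P(N_j=0\text{ for all }j\ge m)\ge1/2$.

Let $U,V\ge0$ depend on the path before time $t$ and after time $t+1$, respectively. Restricting to the event of a jump in $(t,t+1)$ shows that $E(UV)\ge(1-e^{-\lambda})\,EU\,EV$. Applying this twice, we get for $k\ge m$
$$E\big[N_k;\ N_j=0\text{ for all }j\ge m,\ j\ne k,\ j\equiv k\ (\mathrm{mod}\ 2)\big]\ge\tfrac14(1-e^{-\lambda})^2EN_k .$$
The sum of the left sides over $k$ of one parity is at most $E\sup_{k\ge m}N_k$. ∎

**LEMMA 4** (F. Riesz's rising sun lemma). *Let $v$ be integrable on $I_k$. Let $G$ be the set of $s\in I_k$ such that $\int_r^sv>0$ for some $r\in[t_k,s)$. Then $G$ is open, and on each of its components $(a,a')$ we have $\int_a^sv\ge0$ for $a\le s\le a'$.*

PROOF. $G$ is the set where the continuous function $s\mapsto\int_{t_k}^sv$ exceeds its running minimum. On a component this minimum is constant and equals the value of the function at $a$. ∎
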